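# Sharp Accuracy Thresholds for Nash Equilibria in Markov Near-Potential Games with Uncontrolled Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov near-potential function with closeness parameter $\kappa$ yields a $\kappa\sqrt{2|S|}$-Nash equilibrium of a general-sum Markov game with state set $S$. We ask how much of this error can be removed in polynomial time. When transitions do not depend on actions, we show that the threshold is $\kappa\sqrt{|S|}$. A decentralized actor-critic algorithm that does not know $\kappa$ stops within $\epsilon$ of this accuracy, in time polynomial in the size of the game, the payoff range and $1/\epsilon$. Conversely, for every $\delta>0$, accuracy $(1-\delta)\kappa\sqrt{|S|}$ is PPAD-hard for explicitly given games with $O(\delta^{-8})$ players. This holds for one state, and for any number of states if the discount factor is close enough to one. For arbitrary transitions, these results locate the threshold within a factor $\sqrt2$, and give the exact threshold $\alpha$ for Markov $\alpha$-potential games. For well-supported equilibria of one-state games with six players, the threshold is exactly $\sqrt2\,\kappa$.

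## 1. Introduction

Markov games describe agents with different objectives who interact in a changing environment. In applications such as traffic routing and energy markets, each agent typically learns from its own rewards, without seeing the policies or payoffs of the others. A basic question is how close to a Nash equilibrium such agents can get in a reasonable amount of time.

Positive answers are known when the game has a potential function [2]. Candogan, Ozdaglar and Parrilo [3] extended this reasoning to static games that are only close to potential games. Guo et al. [4] carried the idea to Markov games through the Markov $\alpha$-potential function; see [5] for recent learning guarantees. Maheshwari, Wu and Sastry [1] introduced the Markov near-potential function (MNPF), which exists in every finite Markov game, and used it as an approximate Lyapunov function for a decentralized actor-critic algorithm. Their guarantee is stated in terms of approximate equilibria whose error is proportional to the closeness parameter $\kappa$. Their analysis leaves open whether a better algorithm could remove this error.

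Rescaling a hard game gives a partial answer when the number of players grows [6, 7], or when the number of states grows and equilibrium is required from every initial state [8]. The bounds in [7] are tight for two-action graphical games. Rescaling cannot prove PPAD-hardness for one state and a fixed number of players, unless PPAD has quasi-polynomial algorithms. The reason is that any constant fraction of the payoff range is attainable there in quasi-polynomial time [9]; see [10] for recent lower bounds with constantly many players. The earlier result closest in spirit to ours is that of Daskalakis [11], who obtained PPAD-hardness at constant accuracy by measuring the error relative to each player's payoff.

This work measures the error relative to $\kappa$ and identifies the optimal constant.

- For uncontrolled transitions, the actor of [1] with a slowly rising tolerance reaches accuracy $\kappa\sqrt{|S|}+\epsilon$ in polynomially many rounds and then stops (Theorem 1). This improves on the accuracy $\kappa\sqrt{2|S|}$ guaranteed in [1] for a maximizer of the MNPF.
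- Accuracy $(1-\delta)\kappa\sqrt{|S|}$ is PPAD-hard, with a number of players that depends only on $\delta$ (Theorem 2). With more than one state, this needs a discount factor close to one. The same games show that accuracy $(1-\delta)\alpha$ is PPAD-hard in Markov $\alpha$-potential games.
- For well-supported equilibria of one-state games, the constant $\sqrt2$ of [1] is optimal, already with six players (Theorem 3).

The upper bound comes from a quadratic correction to the Lyapunov function of [1]. For the lower bounds, we encode a PPAD-complete problem in a team game with one scalar parameter, which must agree with an average taken at equilibrium. We then store the parameter as a position on a long track. A constant number of players with small private bonuses push this position along the track whenever the agreement fails. Because each step is short, a small conflict of interest controls a much larger common payoff.

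Several ingredients are borrowed. Updating only above a tolerance appears in [12]. Simulating many players by two, and tolerating a few unreliable roundings, follow [13, 14]. We also use a cyclic game in the style of Shapley [15] and reversible computation in the style of Bennett [16].

**Notations.** $\Delta(X)$ is the set of distributions on $X$, $\|\cdot\|$ is the Euclidean norm, $x_+=\max\{x,0\}$, and $\mathbf 1[\cdot]$ is an indicator. In a one-shot game, the *regret* of a player is the gain from switching to a best response. A *team game* is a game in which all players have the same payoff.

## 2. Setup

A Markov game has $N$ players, a finite state set $S$, finite action sets $A_i$, rewards $r_i(s,a)$ with $|r_i|\le r_{\max}$, transitions $P(s'|s,a)$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\mu$. Player $i$ uses a stationary policy $\pi_i\in\Pi_i=\Delta(A_i)^{|S|}$. The value from state $s$ is
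$$V_i(s,\pi)=\mathbb E\Big[\sum_{k\ge0}\gamma^kr_i(s^k,a^k)\,\Big|\,s^0=s\Big].$$
We write $V_i(\mu,\pi)$ for its average under $\mu$, and set $V_{\max}=r_{\max}/(1-\gamma)$. Transitions are *uncontrolled* if $P(s'|s,a)$ does not depend on $a$. Every one-state game has this property.

**Definition 1.** The *gap* of player $i$ at $\pi$ is $\max_{\pi_i'}V_i(\mu,\pi_i',\pi_{-i})-V_i(\mu,\pi)$. A profile is an *$\epsilon$-Nash equilibrium* if all gaps are at most $\epsilon$. In a one-state game, it is *$\epsilon$-well-supported* if every action in the support of $\pi_i$, used as a deterministic policy, is within $\epsilon$ of a best response.

Games are given by their full reward and transition tables. Our reductions start from the PPAD-complete problem End-of-Line [17, 13]. An instance consists of circuits $\mathrm{Suc},\mathrm{Pre}$ mapping bit strings of a given length to such strings, with $\mathrm{Pre}(0)=0\ne\mathrm{Suc}(0)$. A solution is a string $v$ with $\mathrm{Pre}(\mathrm{Suc}(v))\ne v$, or a string $v\neq0$ with $\mathrm{Suc}(\mathrm{Pre}(v))\ne v$.

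## 3. Markov Near-potential Function

**Definition 2** ([1, 4]). A bounded function $\Phi(s,\pi)$ is an *MNPF with closeness parameter $\kappa$* if, for all $s$, $i$, $\pi$ and $\pi_i'$,
$$\big|\Phi(s,\pi_i',\pi_{-i})-\Phi(s,\pi)-V_i(s,\pi_i',\pi_{-i})+V_i(s,\pi)\big|\le\kappa\|\pi_i'-\pi_i\|.\tag{1}$$
It is a *Markov $\alpha$-potential function* if the left side is always at most $\alpha$.

Since $\|\pi_i'-\pi_i\|^2\le2|S|$, an MNPF is an $\alpha$-potential function with $\alpha=\kappa\sqrt{2|S|}$. The following baseline is essentially known [1, 4].

**Proposition 1.** *In any Markov game with an $\alpha$-potential function, an $(\alpha+\epsilon)$-Nash equilibrium can be computed in time polynomial in the size of the game and $V_{\max}/\epsilon$.*

*Proof.* We may assume $\alpha\le2V_{\max}$, since no gap exceeds $2V_{\max}$. Changing one player at a time shows that $\Phi(\mu,\cdot)$ varies by at most $4NV_{\max}$. Start from a deterministic profile, and repeatedly let a player with the largest gap switch to a deterministic best response. A step with gap above $\alpha+\epsilon$ raises $\Phi(\mu,\cdot)$ by more than $\epsilon$. Hence the best of the first $\lceil4NV_{\max}/\epsilon\rceil+1$ profiles suffices. ∎

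## 4. Decentralized Actor-Critic Algorithm

### 4.1 Algorithm and Preliminaries

In this section transitions are uncontrolled. The discounted occupancy measure $d_\mu(s)=(1-\gamma)\sum_k\gamma^k\Pr(s^k=s)$ then does not depend on the policy. Consequently
$$V_i(\mu,\pi_i',\pi_{-i})=\langle g_i(\pi),\pi_i'\rangle,\qquad g_i(\pi)(s,a_i)=\frac{d_\mu(s)\,r_i(s,a_i,\pi_{-i})}{1-\gamma}.$$
Fix $0<\epsilon\le V_{\max}$, and put
$$\beta=\frac{\epsilon}{24NV_{\max}},\qquad M=\lceil\beta^{-2}\rceil,\qquad \tau_{\max}=\big\lceil M(2V_{\max}/\epsilon+1)\big\rceil .$$

**Algorithm 1.** Start from any $\pi^0$. In round $\tau=0,1,\dots,\tau_{\max}$, each player $i$ does the following.

1. Obtain an estimate $q_i^\tau$ of $g_i(\pi^\tau)$.
2. Choose a deterministic policy $b_i^\tau$ maximizing $\langle q_i^\tau,\cdot\rangle$.
3. If $\langle q_i^\tau,b_i^\tau-\pi_i^\tau\rangle>\tau\epsilon/M$, set $\pi_i^{\tau+1}=\pi_i^\tau+\beta(b_i^\tau-\pi_i^\tau)$. Otherwise keep $\pi_i^\tau$.

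The update in step 3 is the actor step of [1], applied at all states. No player uses $\kappa$, $\Phi$, or another player's rewards.

**Assumption 1.** For all $i$, $\tau$ and $\pi_i'\in\Pi_i$, we have $|\langle q_i^\tau-g_i(\pi^\tau),\pi_i'-\pi_i^\tau\rangle|\le\epsilon/(2M)$.

**Remark 1.** Assumption 1 can be met with high probability from each player's own realized rewards. An episode that starts from $\mu$ and ends with probability $1-\gamma$ after each step has its last state distributed as $d_\mu$. Let every player choose a uniform action with probability $\theta$. The importance-weighted last reward, divided by $1-\gamma$, then estimates $g_i$. Its entries are bounded by $|A_i|V_{\max}/\theta$, and its bias in Assumption 1 is at most $4N\theta V_{\max}$. Take $\theta=\epsilon/(16NMV_{\max})$. By Hoeffding's inequality and a union bound, polynomially many episodes per round suffice.

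### 4.2 Convergence Guarantee

**Theorem 1.** *Consider a Markov game with uncontrolled transitions and an MNPF with closeness parameter $\kappa$. Under Assumption 1, Algorithm 1 has a round in which no player moves, and no player moves afterwards. The final policy is a $(\kappa\sqrt{|S|}+3\epsilon)$-Nash equilibrium.*

*Proof.* Call a round *quiet* if nobody moves. The estimated gap in step 3 is within $\epsilon/(2M)$ of the true gap, and the tolerance grows by $\epsilon/M$ per round. So every round after a quiet round is quiet. Round $\tau_{\max}$ is quiet because gaps are at most $2V_{\max}$. If $\tau^*$ is the first quiet round, all final gaps are at most $(\tau^*+\frac12)\epsilon/M$.

It remains to bound $\tau^*$. We may assume $\kappa\sqrt{|S|}\le2V_{\max}$, since otherwise every policy has the stated accuracy. Define
$$\mathcal L(\pi)=\Phi(\mu,\pi)-\frac{\kappa}{2\sqrt{|S|}}\sum_i\|\pi_i\|^2 .$$
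By (1), the first term varies by at most $N(2V_{\max}+\kappa\sqrt{2|S|})\le5NV_{\max}$. The second varies by at most $NV_{\max}$.

For any $b,x\in\Pi_i$, the inequality of arithmetic and geometric means gives
$$\|b-x\|+\frac{\langle x,b-x\rangle}{\sqrt{|S|}}\le\frac{|S|+\|b-x\|^2+2\langle x,b-x\rangle}{2\sqrt{|S|}}=\frac{|S|+\|b\|^2-\|x\|^2}{2\sqrt{|S|}}\le\sqrt{|S|}.\tag{2}$$

Let $\tau\ge\tau_0:=\lceil M(\kappa\sqrt{|S|}/\epsilon+1)\rceil$. A player who moves in round $\tau$ satisfies
$$\langle g_i(\pi^\tau),b_i^\tau-\pi_i^\tau\rangle\ge\kappa\sqrt{|S|}+\epsilon/2 .$$
Apply the moves of this round one after another. Earlier moves change the opponents' joint action distribution at each state by at most $N\beta$ in total variation. They therefore change this inner product by at most $4N\beta V_{\max}$. By (1) and (2), the move of player $i$ raises $\mathcal L$ by at least
$$\beta\Big(\kappa\sqrt{|S|}+\frac\epsilon2-4N\beta V_{\max}-\kappa\sqrt{|S|}-\beta\kappa\sqrt{|S|}\Big)\ge\frac{\beta\epsilon}4 .$$
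Since $(M+1)\beta\epsilon/4>6NV_{\max}$, one of the rounds $\tau_0,\dots,\tau_0+M$ is quiet. Thus $(\tau^*+\frac12)\epsilon/M\le\kappa\sqrt{|S|}+3\epsilon$. ∎

## 5. Matching Lower Bounds

Both lower bounds use the following proposition, which is proved in the appendix.

**Proposition 2.** *From an End-of-Line instance one can construct in polynomial time a family of three-player team games $\Psi(a,t)$, $t\in[-1,3]$, a function $f(a)\in[0,2]$, and numbers $\Lambda\ge1\ge\epsilon_0>0$, with the following properties.*

1. *$\Lambda$ and $1/\epsilon_0$ are polynomially bounded. The payoff $\Psi$ is polynomial-time computable, bounded by $\Lambda$ in absolute value, and $\Lambda$-Lipschitz in $t$.*
2. *If a mixed profile $x$ has all regrets at most $\epsilon_0$ in $\Psi(\cdot,t)$, and $|\mathbb E_xf-t|\le\epsilon_0$, then a solution of the instance can be computed from $x$ in polynomial time.*

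Proposition 2 requires inverse-polynomial precision. Our main result enforces this precision with players who may forgo almost all of their private incentive.

**Theorem 2.** *Fix rationals $\delta\in(0,1)$ and $\gamma\in[0,1)$, and a number of states $|S|\ge1$. There is $N=O(\delta^{-8})$, depending only on $\delta$, such that the following problems are PPAD-hard for $N$-player Markov games.*

*(a) Given an MNPF with closeness parameter $\kappa$, find a $(1-\delta)\kappa\sqrt{|S|}$-Nash equilibrium. Here we assume $(1-\gamma)^2(|S|-1)\le\delta$.*

*(b) Given an $\alpha$-potential function, find a $(1-\delta)\alpha$-Nash equilibrium.*

*This holds even when $\mu$ and all transitions are uniform, and $V_{\max}/\kappa$ (respectively $V_{\max}/\alpha$) is polynomially bounded.*

*Proof.* Take $\Psi,f,\Lambda,\epsilon_0$ from Proposition 2. Define the constants
$$\eta=\frac1{\lceil400/\delta\rceil},\qquad G=\frac2\eta,\qquad\rho=\frac\eta G,\qquad\lambda=(\rho\eta)^2,\qquad n=\frac4{\lambda\eta^2}=\frac{16}{\eta^8}.$$
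Note that $G$ divides $n$. Define also the polynomially bounded integers
$$C=\Big\lceil\frac{\eta^{-2}+2n/\sqrt\lambda}{\epsilon_0}\Big\rceil,\qquad B=\Big\lceil\frac{\eta^{-1}+4+4C}{\epsilon_0}\Big\rceil,\qquad L=\lceil4(B\Lambda+C)\rceil .$$
These satisfy $L\ge16/\epsilon_0$ and $L\ge4G$.

*The stage game.* There are $N=n+5$ players.

- Three *core* players choose a profile $a$ of $\Psi$.
- A *relay* chooses a direction $\sigma\in\{-1,1\}$.
- A *follower* chooses a position $z\in\{0,\dots,L\}$, which represents the parameter $t(z)=-1+4z/L$.
- *Drivers* $i=1,\dots,n$ choose positions $p_i\in\{0,\dots,L\}$.

Let $\psi(y)=\lambda y^2+\rho y_+$. Every player receives
$$u=B\,\Psi(a,t(z))+C\sigma\big(f(a)-t(z)\big)-\sum_{i=1}^n\psi\big(\sigma(p_i-z)\big).\tag{3}$$
Driver $i$ also receives a bonus $\mathbf 1[p_i=T_i(\sigma,z)]$. The *target* $T_i(\sigma,z)$ is the first integer congruent to $i$ modulo $G$ in the sequence $z+\sigma,z+2\sigma,\dots$. Since $N$ is constant, the reward tables have polynomial size.

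*The Markov game.* Use this stage game at every state, with uniform transitions and uniform $\mu$. Then
$$V_i(s,\pi)=\sum_{s'}w_s(s')\,r_i(\pi(s')),\qquad w_s(s')=\mathbf 1[s'=s]+\frac{\gamma}{(1-\gamma)|S|}.$$
Put $\Phi(s,\pi)=\sum_{s'}w_s(s')u(\pi(s'))$. A driver's expected bonus, viewed as a vector indexed by her action, is nonnegative with sum at most one. Hence $\Phi$ is an $\alpha$-potential function with $\alpha=1/(1-\gamma)$. By the Cauchy–Schwarz inequality, it is also an MNPF for every $\kappa\ge\|w_s\|$. A direct computation gives
$$(1-\gamma)^2|S|\,\|w_s\|^2=1+(1-\gamma)^2(|S|-1).$$
In case (a) we may therefore take $\kappa\sqrt{|S|}=(1+\delta/2)/(1-\gamma)$.

A player's gap equals her stage regret averaged over states, divided by $1-\gamma$. So in either case, the requested equilibrium has state-averaged regret at most $1-\delta/2$ for every player. Consider the drivers' average regret plus $\eta$ times the total regret of the other five players. At some state this is at most $1-\delta/2+5\eta\le1-100\eta$. At that state,
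$$\text{the drivers' average regret is at most }1-100\eta,\text{ and every other regret is at most }1/\eta.\tag{4}$$
We show that the core strategies at this state yield a solution. All probabilities below refer to the mixed actions at this state.

*Step 1: the follower is concentrated.* Let $g(z)$ be the follower's expected payoff from position $z$. The first two terms of (3) change by at most $1$ when $z$ changes by $1$. The last term has second differences at most $-2\lambda n$. Thus $g$ has second differences at most $-\lambda n$.

Let $k$ maximize $g$. For $j=|z-k|\ge2$, we get $g(k)-g(z)\ge\lambda n\,j(j-1)/2\ge\lambda nj^2/4$. By (4), $\mathbb E\big[(z-k)^2\mathbf 1[|z-k|\ge2]\big]\le\eta$. Therefore
$$\Pr(|z-k|\ge2)\le\eta,\qquad\mathbb E(z-k)^2\le2.\tag{5}$$

*Step 2: the drivers stay near the follower.* A driver who moves to $k$ has expected $\psi$-cost at most $1$ by (5), and loses a bonus of at most $1$. Her regret is thus at least $\lambda\,\mathbb E(p_i-z)^2-2$. By (4), the average of $\lambda\,\mathbb E(p_i-z)^2$ is at most $3$. Jensen's inequality and (5) give
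$$\frac1n\sum_i\mathbb E|p_i-z|\le\frac2{\sqrt\lambda},\qquad\frac1n\sum_i\mathbb E|p_i-k|\le\frac2{\sqrt\lambda}.\tag{6}$$

*Step 3: the core is near equilibrium.* Ignore the terms of (3) that do not depend on $a$. By (5), the expected payoff of each core action then differs from its payoff in $B\Psi(\cdot,t(k))$ by at most $2+2C$. So the core regrets in $\Psi(\cdot,t(k))$ are at most $(\eta^{-1}+4+4C)/B\le\epsilon_0$.

*Step 4: the parameter is consistent.* Suppose that $\mathbb Ef-t(k)>\epsilon_0$. By (5), $\mathbb E[f-t(z)]\ge\epsilon_0/2$. By (6), the relay prefers $+1$ to $-1$ by at least $C\epsilon_0-2n/\sqrt\lambda\ge\eta^{-2}$. Hence $\Pr(\sigma=-1)\le\eta$. Also $t(k)<2$, so $k<3L/4$ and $k+G\le L$.

Consider a driver $i$ not congruent to $k$ or $k+1$ modulo $G$. This excludes a fraction $2/G=\eta$ of the drivers. Her target takes a single value $T_i\in[k+2,k+G]$ on the event $\{\sigma=1,\ |z-k|\le1\}$, which has probability at least $1-2\eta$. Moving to $T_i$ earns a bonus of at least $1-2\eta$, at a $\psi$-cost of at most $4\lambda G^2+2\rho G\le3\eta$. Her current bonus is at most $\Pr(p_i=T_i)+2\eta$, and her current cost is nonnegative. So her regret is at least $1-7\eta-\Pr(p_i>k)$. Averaging and using (4),
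$$\frac1n\sum_i\Pr(p_i>k)\ge92\eta.\tag{7}$$

Now let the follower move from $k$ to $k+1$. The $i$-th term $-\psi(\sigma(p_i-z))$ of (3) changes by
$$\lambda\big(2(p_i-k)-1\big)+\rho\,\mathbf 1[\sigma=1,\ p_i>k]-\rho\,\mathbf 1[\sigma=-1,\ p_i\le k].$$
By (6) and (7),
$$\frac{g(k+1)-g(k)}n\ge-5\sqrt\lambda+\rho(92\eta-2\eta)-\frac1n=85\rho\eta-\frac1n>0.$$
This contradicts the choice of $k$.

If $\mathbb Ef-t(k)<-\epsilon_0$, then $t(k)>0$ and $k>L/4$, and the same argument applies with directions reversed. Thus $|\mathbb Ef-t(k)|\le\epsilon_0$. Together with Step 3, Proposition 2 gives a solution. ∎

**Remark 2.** On the games in part (a), Theorem 1 with $\epsilon=\delta\kappa/3$ reaches accuracy $(1+\delta)\kappa\sqrt{|S|}$ in polynomial time. The constant is therefore sharp as $N$ ranges over fixed values. For arbitrary transitions, Proposition 1 matches part (b), and matches part (a) up to a factor $\sqrt2$.

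**Remark 3.** Theorem 2 applies to any learning rule whose steps can be simulated in polynomial time, whether or not it is decentralized. Suppose such a rule reached the stated accuracy in polynomially many steps with probability at least $1/2$. Then every problem in PPAD would have a randomized polynomial-time algorithm.

Algorithm 1 gains the factor $\sqrt2$ by leaving some probability on poor actions. The next result shows that this gain disappears when poor actions are forbidden.

**Theorem 3.** *In a one-state game with closeness parameter $\kappa$, a $\sqrt2\,\kappa$-well-supported equilibrium can be found in polynomial time. For every fixed rational $\delta\in(0,1)$, finding a $(1-\delta)\sqrt2\,\kappa$-well-supported equilibrium is PPAD-hard with six players.*

*Proof.* Distinct pure strategies are at distance $\sqrt2$. By (1), a maximizer of $\Phi$ among pure profiles has all gaps at most $\sqrt2\kappa$. Scanning the pure profiles proves the first claim.

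For the second claim, the discount factor only rescales values, so take $\gamma=0$. Let $C=\lceil2/\epsilon_0\rceil$ and $B=\lceil(2+4C)/\epsilon_0\rceil$, and let $L$ be the least even integer with $L\ge16(B\Lambda+C)/\delta$. Keep the core players, the relay, and the map $t(z)=-1+4z/L$. Add two players who choose, respectively, an even $z$ and an odd $z'$ in $\{0,\dots,L\}$. The common payoff is
$$B\,\Psi(a,t(z))+C\sigma\big(f(a)-t(z)\big)-(z-z')^2 .$$
Its first two terms change by at most $\delta/4$ per unit of $z$. Each new player also receives $\sigma/2$ when exactly one position above the other, and $-\sigma/2$ when exactly one position below. These bonus vectors have norm at most $1/\sqrt2$, so the common payoff is an MNPF with $\sqrt2\kappa=1$.

Take a $(1-\delta)$-well-supported equilibrium, and let $k$ be an even position nearest to $\mathbb Ez'$. Comparing a supported $z$ with $k$ gives $(z-\mathbb Ez')^2\le3+|z-k|/4$. This forces $|z-k|\le2$. As in Step 3, the core regrets in $\Psi(\cdot,t(k))$ are at most $(2+4C)/B\le\epsilon_0$.

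Suppose that $\mathbb Ef-t(k)>\epsilon_0$. The relay prefers $+1$ by at least $C\epsilon_0\ge2$, so $\sigma=1$ surely. Let $y$ be the smallest position in the support of either new player. Since $k<3L/4$, we have $y+2\le L$.

Let the owner of $y$ move to $y+2$. Against an opposing position $y'\ge y+1$, the quadratic term improves by $4(y'-y-1)$. The bonus changes by $+1$ if $y'=y+1$, by $-1/2$ if $y'=y+3$, and by $0$ otherwise. The total gain is thus at least $1-\delta/2$, a contradiction. The opposite inequality is symmetric. Hence $|\mathbb Ef-t(k)|\le\epsilon_0$, and Proposition 2 applies. ∎

## 6. Conclusion

The closeness parameter marks a limit on efficient computation, even in explicitly given games with a constant number of players. For uncontrolled transitions, the worst-case limit is $\kappa\sqrt{|S|}$, and a decentralized actor-critic algorithm attains it. Two questions remain open. For controlled transitions, we only place the threshold between $\kappa\sqrt{|S|}$ and $\kappa\sqrt{2|S|}$. For ordinary Nash equilibria, our number of players grows as $\delta\to0$, so we do not determine the threshold for any particular $N$.

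## Appendix A. Auxiliary Results

We prove Proposition 2. Notation introduced here is local to the appendix. The first lemma turns an End-of-Line instance into paths along which one variable changes at a time.

**Lemma 1.** *One can construct in polynomial time an integer $m=2K$ with $K\ge5$ odd, and variables $j\in\mathbb Z_m$ with at most $4000$ labels each. Each label $a$ of variable $j$ has a stamp $c_a\in\mathbb Z_{1000m}$ with $c_a\equiv j\pmod m$. Certain pairs of labels conflict, always from variables of opposite parity. Call a conflict-free choice of one label per variable a window. Then:*

1. *The stamps of a window are $\varphi,\dots,\varphi+m-1$ for some $\varphi$, called its phase.*
2. *A window differs in exactly one variable from at most two other windows. One is its successor, which replaces stamp $\varphi$ by $\varphi+m$. The other is its predecessor, which replaces stamp $\varphi+m-1$ by $\varphi-1$.*
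3. *There is an explicit window $w^0$ of phase $0$ with no predecessor. Any window without a successor, and any other window without a predecessor, yields a solution in polynomial time.*

*Proof.* Take a circuit of fan-in two that computes $(\mathrm{Suc}(v),\mathrm{Pre}(v))$. Pad it to an odd number $g$ of nodes, listed in topological order with the inputs first.

Divide a two-sided infinite line of cells into blocks of $2g$ cells, corresponding to the nodes $1,\dots,g,g,\dots,1$. An input cell holds a bit, and a gate cell holds a row of the gate's truth table. Impose the following constraints.

- In each half of a block, each gate reads the values of the nodes that feed it.
- The two cells of the same node in a block are equal.
- Every 2500th boundary between blocks is a *seam*. In the two half-blocks next to a seam, the right inputs equal the left $\mathrm{Suc}$-outputs, and the left inputs equal the right $\mathrm{Pre}$-outputs.
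- At every other boundary, the two adjacent half-blocks have equal inputs.

Each constraint links two cells at distance less than $2g$. Each cell is determined by the $2g$ cells before it, and also by the $2g$ cells after it.

Consider a satisfying assignment of an interval of at least $4g$ cells. Its last complete block holds the evaluation of some string $v$. The cells after that block must agree with the evaluation of $v$, or of $\mathrm{Suc}(v)$ after a seam. So extension by one cell to the right can fail only if $\mathrm{Pre}(\mathrm{Suc}(v))\neq v$.

Symmetrically, extension to the left can fail only if the first complete block follows a seam and holds a string $v$ with $\mathrm{Suc}(\mathrm{Pre}(v))\ne v$. This is a solution unless $v=0$. For $v=0$, the forced leftward extension does fail, and it fails at one computable position relative to the seam.

Now replace each cell by two adjacent copies that must be equal. Impose every original constraint on both pairs of copies of opposite parity. The new line has period $10000g$, and its constraints have range less than $4g$. Put $m=10g$, so that the period is $1000m$.

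A label of variable $j$ is a position $c\equiv j\pmod m$ in $\mathbb Z_{1000m}$, together with a content for that cell. Two labels of opposite parity conflict if their cyclic distance is at least $m$, or if their contents violate a constraint.

In a window, all stamps lie within $2m$ of one another, so they lift to integers. The stamps of consecutive variables differ by $1$ or $1-m$, and these $m$ differences sum to zero. Exactly one therefore equals $1-m$, which proves claim 1.

A window thus describes a satisfying assignment of at least $5g$ original cells. Each of its labels is determined by the others, given its stamp. A shift by one place either duplicates a cell, which is always possible, or extends the original interval by one cell, which is possible in at most one way. This proves claim 2. For claim 3, let $w^0$ be the window that starts where the leftward extension from $v=0$ stops, and renumber the positions so that its phase is $0$. ∎

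Next we give the labels weights that depend on a *clock* $h\in[-100m,600m]$. Let $D(c)\in[0,500m]$ be the cyclic distance from stamp $c$ to $0$. Put $\chi(c,h)=(|h-D(c)|-50m)_+$ for $c\ne0$, and $\chi(0,h)=0$. Define
$$F(c,h)=h-D(c)-\chi(c,h)\,\frac{\sum_{c'\equiv c}(h-D(c'))}{\sum_{c'\equiv c}\chi(c',h)},$$
where congruence is modulo $m$. The denominator is at least $1$, because each class contains a stamp with $D\in[m,2m)$ and a stamp with $D\ge499m$.

Since $F$ sums to zero on each class, its partial sums define weights $W$ with $W(c+m,h)-W(c,h)=F(c,h)$. They are polynomially bounded, with polynomial Lipschitz constant in $h$. Moreover,
$$W(c+m,h)-W(c,h)=h-D(c)\qquad\text{if }|h-D(c)|\le50m\text{ or }c=0.\tag{8}$$

Let $\theta=1/4000$ and $\omega=\theta^2/(10m)$. Choose an inverse polynomial $\nu\le\omega$ with $\nu|W|\le\omega/4$, and set
$$v(a,h)=\nu W(c_a,h)+(-h-50m)_+\,\mathbf 1[a\in w^0].$$

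Let $y=(y_a)$ consist of one distribution over the labels of each variable. Write $\mathrm{pen}(a)$ for the total mass of labels that conflict with $a$. The *score* of $a$ is $v(a,h)-\mathrm{pen}(a)$. Call $y$ *stable at $h$* if every label in its support is within $\nu/2$ of the best score for its variable. Finally, define
$$\mathsf C=\sum_{\{a,a'\}\text{ in conflict}}y_ay_{a'},\qquad\mathsf O=\sum_{a\notin w^0}y_a,\qquad\mathsf Y=h-\sum_{a\text{ of variable }0}y_aD(c_a).$$

**Lemma 2.** *Let $y$ be stable at $h$.*

1. *If $h\le-99m$, or if $\mathsf O\le1/1000$ and $\mathsf Y\le-20m$, then $\mathsf O=0$.*
2. *If $\mathsf C\le\theta^2/2$ and $|\mathsf Y|\le20m$, then $\mathsf C\le\theta^2/10$, and choosing a most likely label of each variable gives a window $w$. If also $\mathsf Y\ge10m$, then $w$ has no successor. If instead $\mathsf Y\le-10m$, then $w$ has no predecessor and $y$ is concentrated on $w$.*

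*Proof.* *Claim 1.* If $h\le-99m$, the labels of $w^0$ receive an extra $49m$ or more, while penalties are at most $m$. Hence $\mathsf O=0$.

In the other case, $h\le-20m+m/2<-1$. Let $a\notin w^0$ be a supported label, and let $a^0\in w^0$ belong to the same variable. Stability gives
$$\mathrm{pen}(a)\le\mathrm{pen}(a^0)+\omega\le\mathsf O+\omega<1-\mathsf O.$$
So $a$ conflicts with no label of $w^0$. By Lemma 1, $a$ is the new label of the successor of $w^0$. It is therefore the only supported label outside $w^0$, and $\mathrm{pen}(a^0)=0$. By (8), the score of $a$ is at least $\nu$ below that of $a^0$, contradicting stability.

*Claim 2.* Here $h\ge-20m$, so the second term of $v$ vanishes. A supported label then has penalty at most $\omega$ above that of any other label of its variable.

Each label of $w$ has mass at least $\theta$, and hence penalty at most $\mathsf C/\theta\le\theta/2$. So every supported label has penalty below $\theta$, and conflicts with no label of $w$. It follows that $w$ is a window and that its labels have penalty zero. All supported labels now have penalty at most $\omega$, which gives $\mathsf C\le m\omega=\theta^2/10$.

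By Lemma 1, the support consists of $w$ and possibly the new labels $a^+$ and $a^-$ of its successor and predecessor. If $\varphi$ is the phase of $w$, then $h-D(\varphi)$ is within $m$ of $\mathsf Y$.

Suppose $\mathsf Y\ge10m$. By (8) at $c=\varphi-1$, the label $a^-$ scores at least $\nu$ below the label it replaces, so it is not supported. If $a^+$ existed, it would then have penalty zero. By (8) at $c=\varphi$, it would score at least $\nu$ above the supported label it replaces. This contradicts stability. The case $\mathsf Y\le-10m$ is symmetric: $a^+$ is not supported, and $a^-$ does not exist. ∎

**Proof of Proposition 2.**

*Construction.* Player 1 chooses a label $a$ of an even variable. Player 2 chooses a label $a'$ of an odd variable. Player 3 chooses $d\in\{0,1\}^4$. Call $d$ *good* if $d_1\wedge d_2\wedge(d_3\vee d_4)$ holds.

Number the variables as *groups* $1,\dots,2K$ around a cycle, giving the odd groups to player 1. Let $\zeta=1/(8K^2)$. Choose inverse polynomials $\xi,\xi_1,\xi_2,\xi_3$ in this order, each sufficiently small relative to $\nu$, $\zeta$ and its predecessors.

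The edge between groups $r$ and $r+1$ has weight $e_r=1+r\xi$ for $r<2K$. The closing edge has weight $e_{2K}=e_0=1$. Let $e(a,a')$ be the weight of the edge between the groups of $a$ and $a'$, or zero if there is none. Define
$$f=\mathbf 1[a'\text{ is in group }2K]+\zeta\,\mathbf 1[d\text{ is good}],$$
$$h=h(t)=-100m+700m\cdot\min\{1,(t-1/K)_+/\zeta\},$$
$$\Psi=e(a,a')+2K\xi t\,\mathbf 1[a\text{ is in group }1]+\xi_1\big(v(a,h)+v(a',h)-K\mathbf 1[a,a'\text{ conflict}]\big)+\xi_2\sum_{j=1}^4d_js_j .$$
Here, with $\hat y=h-KD(c_a)\mathbf 1[a\text{ belongs to variable }0]$,
$$s_1=\frac{\theta^2}4-K^2\mathbf 1[a,a'\text{ conflict}],\qquad s_2=15m-\hat y,\qquad s_3=15m+\hat y,$$
$$s_4=\frac1{2000}-K\mathbf 1[a\notin w^0]-K\mathbf 1[a'\notin w^0].$$
The function $\Psi$ is bounded by a polynomial $\Lambda$ and is $\Lambda$-Lipschitz in $t$.

*Removing poor actions.* Let $(x,t)$ be as in property 2. Delete every action that is more than $\sqrt{\epsilon_0}$ below a best response, and renormalize. Each player loses mass at most $\sqrt{\epsilon_0}$. So payoffs change by at most $4\Lambda\sqrt{\epsilon_0}$, and $\mathbb Ef$ changes by at most $6\sqrt{\epsilon_0}$. For a small enough inverse polynomial $\epsilon_0$, every supported action is now within $\xi_3$ of a best response, and $|t-\mathbb Ef|\le\xi_3$.

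*The group masses are nearly uniform.* Let $X_r$ be the mass of group $r$. Up to a term independent of the player's own action, the first two terms of $\Psi$ give an action in group $r$ the payoff
$$R_r=e_{r-1}X_{r-1}+e_rX_{r+1}+2K\xi t\,\mathbf 1[r=1].$$
For small $\xi_1,\xi_2,\xi_3$, a group with $X_r>0$ has $R_r$ within $\xi/(4K)$ of the best value among that player's groups. Also $X_{2K}-\zeta\le t\le X_{2K}+2\zeta$.

Suppose that some group has mass zero. Choose $r$ with $X_{r-1}=0<X_r$. Then
$$R_r\le e_rX_{r+1}+4K\xi\zeta\,\mathbf 1[r=1].$$
The average of $R$ over this player's groups is at least $2/K-2\xi\zeta$. For small $\xi$ it follows that $X_{r+1}\ge1/K$. On the other hand,
$$R_{r+2}\ge(e_r+\xi)X_{r+1}-2K\xi\zeta\,\mathbf 1[r=2K-1].$$
For $r=2K-1$, this uses the term $2K\xi t$. Thus $R_{r+2}-R_r\ge\xi/K-4K\xi\zeta=\xi/(2K)$, a contradiction.

All groups therefore have positive mass, and all sums $X_{r-1}+X_{r+1}$ equal $2/K+O(K\xi)$. Since $K$ is odd, an alternating sum of $K$ of these equals $2X_r$. Hence $X_r=1/K+O(K^2\xi)$.

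*Consequences.* Let $y$ consist of the conditional distributions within the groups. Within a group, payoff differences equal $\xi_1$ times score differences, up to an error of $O(\xi_1mK^3\xi)$ plus a polynomial multiple of $\xi_2$. So $y$ is stable at $h$.

Let $p$ be the probability that $d$ is good. Since $|t-X_{2K}-\zeta p|\le\xi_3$, we have
$$|h+100m-700mp|\le m.\tag{9}$$

For small $\xi$, the expectations of $s_1,\dots,s_4$ are within $\theta^2/100$ of $\theta^2/4-\mathsf C$, $15m-\mathsf Y$, $15m+\mathsf Y$ and $1/2000-\mathsf O$, respectively. For small $\xi_3$, every supported $d$ therefore obeys the following table.

| Bit | Equals $1$ if | Equals $0$ if |
|---|---|---|
| $d_1$ | $\mathsf C\le\theta^2/10$ | $\mathsf C\ge\theta^2/2$ |
| $d_2$ | $\mathsf Y\le10m$ | $\mathsf Y\ge20m$ |
| $d_3$ | $\mathsf Y\ge-10m$ | $\mathsf Y\le-20m$ |
| $d_4$ | $\mathsf O=0$ | $\mathsf O\ge1/1000$ |

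Since $\mathsf O=0$ implies $\mathsf C=0$, the table gives
$$\mathsf O=0\ \text{ and }\ \mathsf Y\le10m\quad\Longrightarrow\quad p=1.\tag{10}$$

*Extracting a solution.* If $p=0$, then $\mathsf Y\le h\le-99m$ by (9). Lemma 2 gives $\mathsf O=0$, contradicting (10). So $p>0$, and the table yields
$$\mathsf C<\theta^2/2,\qquad\mathsf Y<20m,\qquad\text{and either }\mathsf Y>-20m\text{ or }\mathsf O<1/1000.$$
In particular $h<520m$, so $p<1$ by (9).

If $\mathsf Y\le-20m$, Lemma 2 again gives $\mathsf O=0$, contradicting (10). Hence $|\mathsf Y|<20m$. The second part of Lemma 2 now provides a window $w$ and forces $d_1=1$. We cannot have $|\mathsf Y|\le10m$, since then $d_2=d_3=1$ and $p=1$.

If $\mathsf Y>10m$, then $w$ has no successor. If $\mathsf Y<-10m$, then $w$ has no predecessor and $y$ is concentrated on $w$, so $w\ne w^0$ by (10). In both cases Lemma 1 yields a solution. ∎
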